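# Quasi-Boundedness of Accretive Operators: A Renorming Dichotomy for Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Some recent convergence proofs for resolvent-free and inertial algorithms rely on the assertion that an accretive operator is quasi-bounded whenever the origin is interior to its domain. We determine how far this assertion can be taken in real Banach spaces. In its published two-point form, it holds in a smooth space only if the space is a Hilbert space. For the weaker, classical form there is a dichotomy. If the space is asymptotic-$c_0$, as Tsirelson's original reflexive space is, then the assertion fails for every equivalent norm. On every other separable space it holds for a dense $G_\delta$ set of equivalent norms, with no reflexivity assumption. An application to a priori estimates for Hammerstein equations is given.

**Keywords:** accretive maps; quasi-boundedness; renorming; Szlenk index; Hammerstein equations

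**MSC:** 47H06; 46B03; 46B06; 47H30

## 1. Introduction

An operator is quasi-bounded if a one-sided estimate of a single pairing is enough to control the norm of its value. The notion is due to Browder and Hess [1]. Let $A$ be a monotone operator on a Hilbert space with $0\in\operatorname{int}D(A)$. By a theorem of Rockafellar [2], $A$ is bounded, say by $L$, on a ball of some radius $\rho$ about the origin. Testing monotonicity against the point $\rho v/\|v\|$ gives

$$\rho\|v\|\le\langle v,y\rangle+L(\|y\|+\rho),\qquad v\in Ay. \tag{1}$$

Thus an energy estimate bounds $v$, even though $A$ may be unbounded on bounded sets.

Now let $E$ be a real Banach space with normalized duality map $J$. We call $A:E\to2^E$ **quasi-bounded** if for every $M>0$ there is $C>0$ such that

$$v\in Ay,\quad \|y\|\le M,\quad \langle v,j\rangle\le M\|y\|\ \text{ for some }j\in J(y)\quad\Longrightarrow\quad\|v\|\le C. \tag{2}$$

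We call the norm **quasi-bounding** if every accretive operator $A$ with $0\in\operatorname{int}D(A)$ is quasi-bounded. Accretivity and $J$ always refer to the norm under discussion.

Boundedness properties of accretive operators depend on the geometry of the norm. Fitzpatrick, Hess and Kato [3] proved local boundedness when $E^*$ is uniformly convex, and Veselý [4] obtained generic continuity results in wider classes of spaces. When $E$ is uniformly convex, the argument for (1) can be adapted using the uniform monotonicity of $J$ (see Prüss [5]), and we regard that case as known.

Chidume et al. [6] stated a much more general result. It is recalled by Chidume, Adamu and Nnakwe [7, Lemma 6] in their study of an inertial algorithm for $m$-accretive operators that are not assumed to be bounded.

**Assertion A** ([6,7]). *Suppose that $E$ is smooth and reflexive, with duality map $j$, and that $A$ is accretive with $0\in\operatorname{int}D(A)$. For each $M>0$ there is $C>0$ such that*

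$$v\in Ay,\quad \|x\|,\|y\|\le M,\quad \langle v,j(x)-j(x-y)\rangle\le M(2\|x\|+\|y\|)\quad\Longrightarrow\quad \|v\|\le C. \tag{3}$$

**Remark 1.**

1. We show in Theorem 2 that (3) holds for all such operators only in Hilbert spaces.
2. The case $x=0$ of (3) is (2). Even this case fails for a continuous $m$-accretive operator on a uniformly smooth space (Example 1).
3. The space in that example can be given a uniformly convex norm, which is quasi-bounding. Such a repair is available only in superreflexive spaces [8].

This leaves the following question.

**Question 1.** Which Banach spaces have an equivalent quasi-bounding norm? In particular, does every reflexive space have one?

Our purpose is to answer Question 1 for separable spaces. The answer involves the asymptotic-$c_0$ spaces (Definition 1). These include $c_0$ and the separable reflexive space $T^*$ constructed by Tsirelson [9]. Let $\mathcal N(E)$ denote the set of equivalent norms on $E$, with the topology of uniform convergence on bounded sets.

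**Theorem 1.** *Let $E\neq\{0\}$ be a real Banach space.*

*(i) If $E$ is asymptotic-$c_0$, then no equivalent norm on $E$ is quasi-bounding.*

*(ii) If $E$ is separable and not asymptotic-$c_0$, then the quasi-bounding norms contain a dense $G_\delta$ subset of $\mathcal N(E)$.*

So no renorming rescues quasi-boundedness on the reflexive space $T^*$. On $\ell_1$, $C[0,1]$ and $T^*\oplus\ell_2$, an arbitrarily small change of norm is enough.

The proofs borrow several ideas from Banach space theory. We use the asymptotic games of Maurey, Milman and Tomczak-Jaegermann [10] and a variant of the Szlenk derivation [11]. Lemma 3 is essentially one half of Causey's identification [12] of the asymptotic-$c_0$ spaces with those of summable Szlenk index. Averaging derived sets, as in Lemma 7, follows the spirit of Godefroy, Kalton and Lancien [13]. Moving along a norming vector to isolate a face, as in Theorem 4, is familiar from property $\beta$ of Lindenstrauss [14] and Partington [15].

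## 2. Preliminaries

All spaces are real. An operator $A$ is accretive if

$$\|x-y\|\le\|x-y+t(u-v)\|\qquad(u\in Ax,\ v\in Ay,\ t\ge0).$$

By Kato's lemma [16], this is equivalent to $\langle u-v,j\rangle\ge0$ for some $j\in J(x-y)$.

We write $B(x,r)$ for a closed ball, $B_Y$ for the closed unit ball of a subspace $Y$, and $B^*$ for that of $E^*$. A functional $f\in B^*$ **norms** $x$ if $f(x)=\|x\|$. The family of closed subspaces of finite codimension is denoted by $\operatorname{cof}(E)$. Its members are the annihilators $\Phi_\perp$ of the finite-dimensional subspaces $\Phi\subset E^*$, and

$$\operatorname{dist}(f,\Phi)=\|f|_{\Phi_\perp}\|.$$

The letter $\Phi$ always denotes a finite-dimensional subspace of $E^*$.

**Definition 1** (see [10,12]). *The space $E$ is asymptotic-$c_0$ if it is infinite-dimensional and there is $C\ge1$ such that, for every $n$,*

$$\exists Y_1\in\operatorname{cof}(E)\ \ \forall u_1\in B_{Y_1}\ \cdots\ \exists Y_n\in\operatorname{cof}(E)\ \ \forall u_n\in B_{Y_n}:\quad\|u_1+\dots+u_n\|\le C. \tag{4}$$

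This property is preserved by equivalent norms and by infinite-dimensional closed subspaces. We read (4) as a strategy for choosing subspaces in a game of length $n$.

For a weak\* compact set $K\subset E^*$ and $\eta\ge0$, put

$$d_\eta K=\bigcap_{\Phi}\overline{\{f\in K:\operatorname{dist}(f,\Phi)\ge\eta\}}^{\,w^*}.$$

This is a weak\* compact subset of $K$, and it is symmetric if $K$ is. By enlarging $\Phi$ by one vector, we see that

$$K_1+c\,d_\eta K_2\subset d_{c\eta}(K_1+cK_2),\qquad c>0. \tag{5}$$

The next three lemmas are standard in substance. We include their proofs.

**Lemma 1.** *If a bounded net $(\psi_\alpha)$ in $E^*$ is weak\* null, then for every $\Phi$,*

$$\liminf\operatorname{dist}(\psi_\alpha,\Phi)\ge\tfrac12\liminf\|\psi_\alpha\|.$$

**Proof.** Let $d$ be the left side, and let $\phi_\alpha\in\Phi$ be nearest to $\psi_\alpha$. Along a subnet, $\|\psi_\alpha-\phi_\alpha\|\to d$ and $\phi_\alpha\to\phi$ in norm. Weak\* lower semicontinuity gives $\|\phi\|\le d$. Hence $\limsup\|\psi_\alpha\|\le2d$ along this subnet. □

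**Lemma 2.** *Let $E$ be separable and $K\subset E^*$ be weak\* compact. If $g\in d_\eta K$, there is a weak\* null sequence $(\psi_m)$ with $g+\psi_m\in K$ and $\|\psi_m\|\ge\eta$. Conversely, if such a sequence exists, then $g\in d_{\eta/3}K$.*

**Proof.** For the first statement, take $\Phi=\mathbb Rg$ and use the weak\* metrizability of $K$. For the second, apply Lemma 1 to $\Phi+\mathbb Rg$. □

**Lemma 3** (cf. Causey [12]). *Let $E$ be infinite-dimensional and not asymptotic-$c_0$. For every $C>0$ there are $\eta_1,\dots,\eta_n\ge0$ such that $\sum\eta_i\ge C$ and $d_{\eta_n}\cdots d_{\eta_1}B^*\ne\emptyset$.*

**Proof.** Put $W_0=\{x:\|x\|>C+1\}$ and

$$W_k=\{x:\ \text{for every }Y\in\operatorname{cof}(E)\text{ there is }u\in B_Y\text{ with }x+u\in W_{k-1}\}.$$

Since (4) fails for the constant $C+1$, there is $n$ with $0\in W_n$. Let $G=\{0,1/n,\dots,1\}$. We claim that for $x\in W_k$ there are $\eta_1,\dots,\eta_k\in G$ and $g\in d_{\eta_k}\cdots d_{\eta_1}B^*$ with

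$$g(x)+\eta_1+\dots+\eta_k+k/n\ge C+1. \tag{6}$$

For $k=0$, take a norming functional. Let $k\geq1$ and $x\in W_k$. For each $\Phi$, choose $u_\Phi\in B_{\Phi_\perp}$ with $x+u_\Phi\in W_{k-1}$. The induction hypothesis gives $g_\Phi$ and $\eta_1^\Phi,\dots,\eta_{k-1}^\Phi$. Let $\eta_k^\Phi$ be the largest element of $G$ not exceeding $|g_\Phi(u_\Phi)|$.

One tuple $(\eta_1,\dots,\eta_k)$ occurs for a cofinal family of subspaces $\Phi$. For these subspaces, $g_\Phi$ satisfies (6), and $\operatorname{dist}(g_\Phi,\Phi_0)\ge\eta_k$ whenever $\Phi_0\subset\Phi$. Any weak\* cluster point of this net proves the claim. Finally, take $x=0$ and $k=n$. □

## 3. Main Results

### 3.1. The Two-Point Condition

**Theorem 2.** *Let $E$ be a smooth Banach space. The conclusion of Assertion A holds for every accretive $A$ with $0\in\operatorname{int}D(A)$ if and only if $E$ is a Hilbert space.*

**Proof.** In a Hilbert space, the hypotheses in (3) give $\langle v,y\rangle\le3M^2$, and (1) applies.

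Conversely, assume the conclusion. We may suppose that $\dim E\ge2$. We first show that

$$j(x)-j(x-y)\in\mathbb R\,j(y)\qquad(x\in E,\ y\ne0). \tag{7}$$

If this fails, there is $e\in E$ with $\langle e,j(x)-j(x-y)\rangle=0$ and $\langle e,j(y)\rangle=1$. Since $j$ is norm-to-weak\* continuous, there is $\rho\in(0,\|y\|)$ such that $\langle e,j(y-z)\rangle>0$ for $\|z\|\le\rho$. Define $Az=\{0\}$ on $B(0,\rho)$ and $Ay=\{te:t\ge0\}$. This operator is accretive and violates (3). So (7) holds.

If $j(a)$ and $j(b)$ are linearly independent, (7) gives

$$j(a+b)=j(a)+\lambda j(b)=\mu j(a)+j(b)$$

for some scalars $\lambda,\mu$. Hence $j(a+b)=j(a)+j(b)$.

If $j(a)$ and $j(b)$ are nonzero and dependent, then $j(a+b)\in\mathbb Rj(a)$ by (7). Choose $c\ne0$ in $\ker j(a)$. Then $j(c)$ is independent of $j(a)$, and the previous case gives

$$j(a+b)+j(c)=j(a+b+c)=j(a)+j(b+c)=j(a)+j(b)+j(c).$$

Thus $j$ is additive. Expanding $\|a\pm b\|^2=\langle a\pm b,j(a)\pm j(b)\rangle$ gives the parallelogram law. □

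### 3.2. Spaces in Which Every Norm Fails

Throughout this subsection, $E$ is asymptotic-$c_0$, $\|\cdot\|$ is an arbitrary equivalent norm, and $C$ is a constant for which this norm satisfies (4).

The first lemma produces a translation of size at least one that almost preserves or increases the norm at every point of a ball of fixed radius.

**Lemma 4.** *Given $x\in E$, $\delta>0$ and $Y\in\operatorname{cof}(E)$, there is $b\in Y$ with $1\le\|b\|\le C$ and*

$$\|x+z+b\|\ge\|x+z\|-\delta\qquad\text{whenever }\|z\|\le\tfrac16. \tag{8}$$

**Proof.** Put $\eta=\delta/4$. For $g\in B^*$, let

$$\tau(g)=\inf_V\sup_{f\in V}\|f-g\|,$$

where $V$ runs over the relative weak\* neighbourhoods of $g$ in $B^*$. By compactness, there are relatively weak\* open sets $V_1,\dots,V_m$ covering $B^*$ and points $g_i\in V_i$ such that, with $\tau_i=\tau(g_i)$,

$$\|f-g_i\|\le\tau_i+\eta,\qquad|(f-g_i)(x)|\le\eta\qquad(f\in V_i). \tag{9}$$

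Replace $Y$ by its intersection with the kernels of $g_1,\dots,g_m$.

Play the game (4) with $m+1$ moves, and call the subspaces supplied by the strategy $Y_0,\dots,Y_m$. First choose a unit vector $u_0\in Y\cap Y_0$ and a functional $f_0$ norming it. At move $i\ge1$, put

$$Z_i=Y\cap Y_i\cap\ker f_0\cap\dots\cap\ker f_{i-1}.$$

There is a net in $B^*$ that tends weak\* to $g_i$ and whose distance from $g_i$ tends to $\tau_i$. Since $g_i$ vanishes on $Y$, Lemma 1 lets us choose $f_i\in V_i$ and $u_i\in B_{Z_i}$ with

$$f_i(u_i)\ge\tau_i/3,\qquad|f_i(u_0+\dots+u_{i-1})|\le\eta.$$

(If $\tau_i=0$, take $f_i=g_i$ and $u_i=0$.)

Let $b=u_0+\dots+u_m$. Then $\|b\|\le C$, $f_0(b)=1$, and $f_i(b)\ge\tau_i/3-\eta$ for $i\geq 1$.

Given $z$ with $\|z\|\le1/6$, let $f$ norm $x+z$ and choose $i$ with $f\in V_i$. By (9), $\|f-f_i\|\le2\tau_i+2\eta$ and $|(f-f_i)(x)|\le2\eta$. Therefore

$$\|x+z+b\|\ge f_i(x+z+b)\ge\|x+z\|-2\eta-\frac{2\tau_i+2\eta}{6}+\frac{\tau_i}3-\eta\ge\|x+z\|-\delta.\qquad\square$$

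**Lemma 5.** *For every $\delta>0$ there are $x\in B(0,2C^2)$ and $Y\in\operatorname{cof}(E)$ such that $\|x+u\|\le\|x\|+\delta$ for all $u\in2CB_Y$.*

**Proof.** Suppose not, and play the game (4) with $n>2C^2/\delta$ moves. Each vector $2C(u_1+\dots+u_i)$ lies in $B(0,2C^2)$, because all the remaining moves could be zero. By our supposition, each move can be chosen to increase the norm of this vector by more than $\delta$. After $n$ moves its norm exceeds $2C^2$, a contradiction. □

**Theorem 3.** *In the setting of this subsection, there is a single-valued operator $A$ with $B(0,1/6)\subset D(A)$ such that*

$$\langle Ax-Ay,j\rangle\ge\|x-y\|^2\qquad(x,y\in D(A),\ j\in J(x-y)), \tag{10}$$

*and there are a sequence $(y_n)$ in $D(A)$ and a constant $M$ with*

$$\|y_n\|\le M,\qquad\langle Ay_n,j\rangle\le M\|y_n\|\ \text{ for all }j\in J(y_n),\qquad\|Ay_n\|\to\infty.$$

**Proof.** Let $x_n$ and $Y_n$ be given by Lemma 5 with $\delta=1/n$. Let $h_n$ norm $x_n$, and let $g_{m,n}$ norm $x_m-x_n$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and let $g_m$ be the weak\* limit of $g_{m,n}$ as $n\to\mathcal U$.

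We recursively select an infinite set $I\subset\mathbb N$ and vectors $b_n\in\ker g_n$, $n\in I$, writing $y_n=x_n+b_n$. Suppose that finitely many indices $m$ have been selected. Since $g_m(b_m)=0$, there is a larger index $n$ such that

$$|g_{m,n}(b_m)|\le1/m\quad\text{for every selected }m.$$

For each such $m$, let $h_{m,n}$ norm $y_m-x_n$. Apply Lemma 4 with $x=x_n$ and $\delta=1/n$ to obtain $b_n\in Y_n$ annihilated by $g_n$, by $h_n$, and by all these $g_{m,n}$ and $h_{m,n}$. This completes the recursion. From now on all indices belong to $I$.

*Estimates at $y_n$.* We have $\|y_n\|\ge h_n(y_n)=\|x_n\|$. Since $\|b_n\|\ge1$, it follows that $1/2\le\|y_n\|\le3C^2$. If $f$ norms $y_n$, Lemma 5 gives

$$f(b_n)\le\|x_n+2b_n\|-\|y_n\|\le1/n. \tag{11}$$

*Comparison of $y_n$ with the ball.* Let $\|z\|\le1/6$ and let $f$ norm $y_n-z$. Then $\|y_n-z\|\ge1/3$, and (8) gives

$$f(nb_n)\ge n\big(\|y_n-z\|-\|x_n-z\|\big)\ge-1. \tag{12}$$

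*Comparison of $y_m$ with $y_n$.* Let $m<n$ and let $f$ norm $y_m-y_n$. Testing with $h_{m,n}$ gives $\|y_m-y_n\|\ge\|y_m-x_n\|$. As $b_n=(y_m-x_n)-(y_m-y_n)$, this implies

$$\|y_m-y_n\|\ge\tfrac12,\qquad f(b_n)\le0.$$

Testing with $g_{m,n}$ gives $\|y_m-y_n\|\ge\|x_m-x_n\|-1/m$, so $f(b_m-b_n)\ge-1/m$. Consequently,

$$f(mb_m-nb_n)=mf(b_m-b_n)-(n-m)f(b_n)\ge-1. \tag{13}$$

Define

$$Az=4z\quad(\|z\|\le\tfrac16),\qquad Ay_n=4y_n+nb_n\quad(n\in I).$$

Inequality (10) is clear for two points of the ball. Any other two distinct points $x,y\in D(A)$ are at distance at least $1/3$. If $f$ norms their difference, (12) and (13) give

$$f(Ax-Ay)\ge4\|x-y\|-1\ge\|x-y\|.$$

This proves (10). By (11), the two required upper bounds hold with $M=12C^2+1$. Finally, $\|Ay_n\|\ge n-12C^2$. □

### 3.3. Spaces in Which the Generic Norm Succeeds

We first isolate a geometric condition that implies quasi-boundedness. For $N\in\mathcal N(E)$ and an integer $k\ge2$, put

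$$\Gamma_k(N;y,e)=\max\Big\{N(y+e)-N(y),\ \sup_{\|w-y\|\le1/k,\ 0\le s\le1}\big[N(w)-N(w+se)\big]\Big\},$$

$$\Delta_k(N)=\inf\big\{\Gamma_k(N;y,e):\ \|y\|\le k,\ 1/k\le\|e\|\le k\big\}.$$

**Definition 2.** *The norm $N$ has property (Q) if $\Delta_k(N)>0$ for every $k\ge2$.*

In words, if a direction does not increase the norm appreciably at $y$, then it decreases the norm appreciably somewhere near $y$.

**Remark 2.**

1. Property (Q) does not depend on which equivalent norm $\|\cdot\|$ is used in the constraints. A change of that norm is absorbed by increasing $k$.
2. Each $\Delta_k$ is continuous on $\mathcal N(E)$. Hence the norms with property (Q) form a $G_\delta$ set.
3. Uniformly convex norms have property (Q). Indeed, with $s=k^{-2}$, the quantity $\max_\pm N(y\pm se)-N(y)$ has a positive lower bound under the constraints. For the plus sign use convexity, and for the minus sign take $w=y-se$.

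**Lemma 6.** *A norm with property (Q) on a Banach space is quasi-bounding.*

**Proof.** Denote the norm by $\|\cdot\|$, use it in the constraints as well, and write $\Delta_k$ for its moduli. Let $A$ be accretive with $0\in\operatorname{int}D(A)$. If $v\in Ay$ is nonzero, $\rho>0$ and $e=\rho v/\|v\|$, then accretivity gives

$$\|y-x\|\le\|y-x+se\|+\frac{\rho\|u\|}{\|v\|}\qquad(u\in Ax,\ 0\le s\le1). \tag{14}$$

*Step 1: every nonempty open set $U\subset D(A)$ contains a ball on which $A$ is bounded.* By Baire's theorem, for some $L$ the points at which $A$ has a value of norm at most $L$ are dense in a ball $B(c,2\rho)\subset U$. For $y\in B(c,\rho)$, let such points $x$ tend to $y+e$ in (14), with $s=1$. This gives $\|v\|\le L$.

*Step 2: $A$ is bounded near $0$.* Apply Step 1 in a symmetric neighbourhood of $0$, and then inside the negative of the ball obtained. We get $c$, $\rho$ and $L$ such that $A$ is defined and bounded by $L$ on both balls $B(\pm c,3\rho)$.

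Let $\|y\|\le\rho$ and $0\neq v\in Ay$. By (14),

$$\|w\|-\|w+se\|\le\rho L/\|v\|\qquad(w\in B(\pm c,2\rho),\ 0\le s\le1).$$

Taking $w=-c-e$ and $s=1$ also gives $\|c+e\|-\|c\|\le\rho L/\|v\|$. For $k\ge\max\{2,\|c\|,\rho,1/\rho\}$, the pair $(c,e)$ therefore shows that $\Delta_k\le\rho L/\|v\|$. This bounds $v$.

*Step 3: $A$ is quasi-bounded.* By Step 2, we may choose new constants such that $A$ is defined and bounded by $L$ on $B(0,2\rho)$. Let $y$ and $v$ satisfy the hypotheses of (2). We may assume that both are nonzero. Some functional $f$ norming $y$ satisfies $f(v)\le M$. Put $y'=y-e$. Then

$$\|y'+e\|-\|y'\|\le f(e)\le\rho M/\|v\|.$$

For $w\in B(y',\rho)$, the point $x=y-w$ lies in $B(0,2\rho)$. Thus (14) gives $\|w\|-\|w+se\|\le\rho L/\|v\|$. For $k\ge\max\{2,M+\rho,1/\rho\}$, the pair $(y',e)$ yields

$$\|v\|\le\frac{\rho\max\{L,M\}}{\Delta_k}.\qquad\square$$

In Lemmas 7 and 8 and Theorem 4, we assume that:

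(a) $E$ is separable and infinite-dimensional;

(b) $E$ is not asymptotic-$c_0$.

We begin with convex sets in which a contraction by the factor $1-t$ leaves room, at every point, for a weak\* null perturbation much larger than $t$.

**Lemma 7.** *For every $C>0$ there are $t\in(0,1)$ and a weak\* compact convex set $K$ with $0\in K\subset2B^*$ such that*

$$(1-t)K\subset d_{Ct}K.$$

**Proof.** It suffices to find $t$ and a convex set $K_0$, with $0\in K_0\subset2B^*$, such that each $g\in(1-t)K_0$ admits a weak\* null sequence satisfying

$$g+\psi_m\in K_0,\qquad\|\psi_m\|\ge3Ct. \tag{15}$$

The weak\* closure $K$ of $K_0$ then works, by Lemma 2 and the closedness of $d_{Ct}K$.

Call $P=\{0\}\cup\{\psi_m:m\ge1\}$ a *null set of size* $\eta$ if $(\psi_m)$ is weak\* null and $\|\psi_m\|\ge\eta$ for all $m$. We distinguish two cases.

*Case 1: there are finite families of null sets, of arbitrarily large total size, whose algebraic sums lie in $B^*$.*

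Choose such a family $P_1,\dots,P_n$ with sizes $\eta_i>0$ and $\sigma=\sum\eta_i\ge3C$. Put $p_i=\eta_i/\sigma$ and $t=\frac12\min p_i$, and define

$$K_0=\Big\{\sum_i a_ih_i:\ h_i\in\operatorname{conv}P_i,\ \ 0\le a_i\le2,\ \ \sum_ip_ia_i\le1\Big\}.$$

This set is convex and contains $0$. It lies in $2\sum\operatorname{conv}P_i\subset2B^*$.

Let $g=(1-t)\sum a_ih_i\in(1-t)K_0$. Since $\sum p_i=1$, some $a_i$ is at most $1$. Increasing the coefficient $(1-t)a_i$ by $t/p_i$ respects both constraints on the coefficients. Hence $g+(t/p_i)P_i\subset K_0$. The null set $(t/p_i)P_i$ has size $t\sigma\ge3Ct$, which gives (15).

*Case 2: there is $R>0$ such that every finite family of null sets whose sum lies in $B^*$ has total size less than $R$.*

By scaling, the sum of any finite family of total size $\sigma>0$ contains a vector of norm greater than $\sigma/R$. Apply this after deleting the first $m$ terms of each sequence, for $m=1,2,\dots$. It follows that the sum contains a weak\* null sequence all of whose terms have norm at least $\sigma/R$.

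Use Lemma 3 to choose $\eta_1,\dots,\eta_n$ with sum at least $6CR$. Appending a zero if necessary, assume that $n\ge2$. Put

$$S_0=B^*,\qquad S_i=d_{\eta_i}S_{i-1},\qquad D_i=\operatorname{conv}S_i.$$

The sets $S_i$ are nonempty and symmetric, so $0\in D_i$. Let

$$t=1/n,\qquad K_0=B^*+t(D_1+\dots+D_n).$$

A point of $(1-t)K_0$ has the form

$$g=(1-t)\Big(h+t\sum_{i=1}^n\sum_lc_{il}\,g_{il}\Big),$$

where $h\in B^*$ and the $i$th inner sum is a finite convex combination of points $g_{il}\in S_i$. By Lemma 2, there are null sets $P_{il}$ of size $\eta_i$ with $g_{il}+P_{il}\subset S_{i-1}$. The set

$$P=\sum_{i,l}(1-t)t\,c_{il}P_{il}$$

is a sum of null sets of total size at least $3CRt$. Moreover,

$$g+P\subset(1-t)B^*+tD_0+t(D_1+\dots+D_{n-1})\subset K_0.$$

The first paragraph of this case now gives (15). □

**Lemma 8.** *The following norms $|\cdot|$ are dense in $\mathcal N(E)$: those for which there are numbers $t_q\in(0,1/q]$, $q\ge2$, with the property below.*

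*For all finite-dimensional subspaces $H\subset E$ and $\Phi\subset E^*$, and every $g\in E^*$ with $|g|\le1-2t_q$, there are $f\in E^*$ and $z\in\Phi_\perp$ such that*

$$|f|=1,\qquad f|_H=g|_H,\qquad|z|\le1,\qquad f(z)\ge qt_q/4. \tag{16}$$

**Proof.** Start with any equivalent norm $\|\cdot\|$ and any $\varepsilon>0$. Let $K_q$ and $t_q$ be given by Lemma 7 with $C=(1+4\varepsilon)q2^q/\varepsilon$. The set

$$\widetilde B=B^*+\sum_{q\ge2}\varepsilon2^{-q}(K_q-K_q)$$

is symmetric, convex and weak\* compact, and it lies between $B^*$ and $(1+4\varepsilon)B^*$. It is therefore the dual ball of a norm with $\|\cdot\|\le|\cdot|\le(1+4\varepsilon)\|\cdot\|$.

For each $q$, the set $\widetilde B$ is the sum of $\varepsilon2^{-q}K_q$ and a weak\* compact convex set containing $0$. From (5), with distances now measured in $|\cdot|$, we obtain

$$(1-t_q)\widetilde B\subset d_{qt_q}\widetilde B. \tag{17}$$

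The right side is nonempty, so $qt_q\le1$.

Write $t=t_q$, and let $g,H,\Phi$ be as in the statement. Since $|g|/(1-t)\le1-t$, (17) provides $f'\in\widetilde B$ such that $\operatorname{dist}(f',\Phi)\ge qt$ and the restriction of $(1-t)f'-g$ to $H$ has norm at most $t/4$. By the Hahn–Banach theorem, there is $h$ with $|h|\le t/4$ such that $f''=(1-t)f'+h$ agrees with $g$ on $H$. Then

$$|f''|\le1,\qquad\operatorname{dist}(f'',\Phi)\ge qt/2-t/4>qt/4.$$

Choose $z\in\Phi_\perp$ with $|z|\le1$ and $f''(z)\ge qt/4$. Some nonzero functional vanishes on $H+\mathbb Rz$. Adding a suitable multiple of it to $f''$ gives a functional $f$ of norm exactly one, and (16) holds. □

We now construct the required norms. Each new functional will be a tilted copy of an earlier one on a large finite-dimensional subspace. The vector $z$ in (16) lets us make that copy the dominant functional by a small displacement.

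**Theorem 4.** *Under assumptions (a) and (b), the norms with property (Q) are dense in $\mathcal N(E)$.*

**Proof.** By Lemma 8, we may assume that $\|\cdot\|$ itself has the property stated there. Fix $0<\varepsilon\le1/2$ and put $\theta=1-\varepsilon$. We construct a norm $N$ with property (Q) and

$$\theta\|x\|\le N(x)\le\|x\|\qquad(x\in E). \tag{18}$$

*Step 1: construction.* For integers $q\ge2/\varepsilon$, put $s_q=2t_q/\varepsilon\in(0,1]$. Choose a dense sequence $(x_n)$ in $E$ and a countable set $D\subset B^*$ with $\sup_{\phi\in D}\phi(x)=\|x\|$ for all $x$.

Choose a sequence of triples $(a_n,q_n,\phi_n)$, $n\ge1$, with $0\le a_n<n$, in which every triple $(a,q,\phi)$ with integers $a\ge0$, $q\ge2/\varepsilon$ and with $\phi\in D$ occurs infinitely often.

Let $f_0$ be any functional of norm one. At stage $n\ge1$, put

$$H_n=\operatorname{span}\{x_1,\dots,x_n,z_1,\dots,z_{n-1}\},\qquad g_n=(1-s_{q_n})f_{a_n}+s_{q_n}\theta\phi_n.$$

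Since $\|g_n\|\le1-2t_{q_n}$, Lemma 8 gives $f_n$ and $z_n$ such that

$$\|f_n\|=1,\qquad f_n|_{H_n}=g_n|_{H_n}, \tag{19}$$

$$\|z_n\|\le1,\qquad f_m(z_n)=0\ \ (m<n),\qquad f_n(z_n)\ge\varepsilon q_ns_{q_n}/8. \tag{20}$$

Define

$$N(x)=\sup_{n\ge0}|f_n(x)|,\qquad E_0=\bigcup_nH_n.$$

*Step 2: two properties of $N$.* Let $x\in E_0$ and $S=\sup_nf_n(x)$, and fix $q$. As every triple recurs, (19) gives

$$S\ge(1-s_q)f_a(x)+s_q\theta\phi(x)\qquad(a\ge0,\ \phi\in D).$$

Taking suprema over $a$ and $\phi$ yields $S\ge\theta\|x\|$. Since $E_0$ is dense, (18) follows.

For $x\in H_{n+1}$ and $m>n$, (19) bounds $|f_m(x)|$ by a convex combination of $|f_{a_m}(x)|$ and $\theta\|x\|$. Induction on $m$, together with (18), gives

$$N(x)=\max\{\theta\|x\|,\,|f_0(x)|,\dots,|f_n(x)|\}\qquad(x\in H_{n+1}). \tag{21}$$

*Step 3: property (Q).* Fix $k\ge2$ and an integer $q\ge96k^2/\varepsilon^2$. Put

$$s=s_q,\qquad r=\frac1{2k},\qquad\gamma=\frac s{16k}.$$

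We show that $\Gamma_k(N;y,e)\ge s\gamma$ whenever $\|y\|\le k$ and $1/k\le\|e\|\le k$. By continuity, we may take $y,e\in E_0$. We may also assume that $N(y+e)-N(y)\le\gamma$, since otherwise there is nothing to prove.

Replacing $(y,e)$ by $(-y,-e)$ if necessary, choose $a$ with $f_a(y)\ge N(y)-\gamma$. Then $f_a(e)\le2\gamma$. Choose $v\in E_0$ and $\phi\in D$ with

$$\|v\|\le1,\qquad f_a(v)\ge1-\gamma,\qquad\phi(e)\le-\frac1{2k}.$$

Take $n$ such that $(a_n,q_n,\phi_n)=(a,q,\phi)$ and $y,e,v\in H_n$. By (19) and $\theta\ge1/2$,

$$f_n(e)\le2\gamma-\frac s{4k}=-2\gamma. \tag{22}$$

Set

$$y'=y+rv,\qquad w=y'+\varepsilon rz_n,\qquad L=N(y)+r.$$

Then $w\in H_{n+1}$ and $\|w-y\|\le1/k$. By (20) and (18),

$$|f_m(w)|=|f_m(y')|\le L\quad(m<n),\qquad\theta\|w\|\le N(y)+\theta(1+\varepsilon)r\le L. \tag{23}$$

On the other hand, $\|y'\|\le k+1$, so

$$f_n(y')\ge f_a(y')-2s(k+1)\ge L-2\gamma-2s(k+1)\ge L-4ks.$$

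By (20) and the choice of $q$,

$$\varepsilon rf_n(z_n)\ge\frac{\varepsilon^2qs}{16k}\ge6ks.$$

Thus $f_n(w)\ge L+2ks$.

On passing from $w$ to $w+se$, each term in the maximum (21) changes by at most $ks$. In view of (23), $N$ therefore agrees with $f_n$ at both points. By (22),

$$N(w)-N(w+se)=-sf_n(e)\ge2s\gamma.$$

Hence $\Delta_k(N)\ge s\gamma>0$. □

**Proof of Theorem 1.** Part (i) is Theorem 3. For part (ii), the norms with property (Q) are quasi-bounding by Lemma 6, and they form a $G_\delta$ set by Remark 2. In infinite dimension they are dense by Theorem 4. In finite dimension they are dense by Remark 2, since adding a small multiple of a Euclidean norm to any norm makes it uniformly convex. □

**Remark 3.** If $E^*$ is separable, the Fréchet differentiable norms are residual in the Baire space $\mathcal N(E)$ [17, Section II.4]. Consequently, a separable reflexive space has an equivalent *smooth* quasi-bounding norm if and only if it is not asymptotic-$c_0$.

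## 4. A Priori Estimates for Hammerstein Equations

A boundary value problem $Lu+Fu=h$, with $L$ linear and invertible, can be written as the Hammerstein equation $u+KFu=Kh$, where $K=L^{-1}$. Allowing set-valued and partially defined maps, we consider

$$u\in K(h-v),\qquad v\in Fu. \tag{24}$$

**Definition 3.** *A map $K:E\to2^E$ is an admissible kernel if $K^{-1}$ is accretive and $0\in K0$. A norm has the Hammerstein estimate if the following holds. For every accretive $F$ with $0\in\operatorname{int}D(F)$ and every $M>0$, there is $C$ such that each solution of (24) with an admissible kernel and $\|u\|,\|h\|\le M$ satisfies $\|v\|\le C$.*

The constant is required to be independent of the kernel, as is needed when $K$ is approximated.

**Theorem 5.** *A separable Banach space $E\neq\{0\}$ has an equivalent norm with the Hammerstein estimate if and only if it is not asymptotic-$c_0$.*

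**Proof.** If $E$ is not asymptotic-$c_0$, give it a quasi-bounding norm. For a solution of (24), Kato's lemma applied to $K^{-1}$ gives $j\in J(u)$ with $\langle h-v,j\rangle\ge0$. Hence $\langle v,j\rangle\le M\|u\|$, and quasi-boundedness of $F$ gives the estimate.

Conversely, take any equivalent norm on an asymptotic-$c_0$ space. Let $F=A$ and $(y_n)$ be as constructed in Theorem 3. Put $v_n=Fy_n$, let $f_n$ norm $y_n$, and set

$$h_n=f_n(v_n)\frac{y_n}{\|y_n\|}.$$

Since $F0=0$, Theorem 3 gives $0\le f_n(v_n)\le M$. Thus $\|h_n\|\le M$.

Let $K_n$ have graph $\{(t(h_n-v_n),ty_n):t\in\mathbb R\}$. It is admissible because $f_n(h_n-v_n)=0$. The pair $(y_n,v_n)$ solves (24) for $K_n$ and $h_n$, while $\|v_n\|\to\infty$. □

## 5. Examples

The first two examples show that Assertion A also fails for continuous, everywhere defined $m$-accretive operators on uniformly smooth spaces.

**Example 1** (Failure of quasi-boundedness). Let $P$ be the plane whose unit ball is the sum of the Euclidean unit disc and the segment $\{0\}\times[-1,1]$. Its norm is smooth and monotone in the absolute values of the coordinates, and $\|(a,b)\|_P=|a|$ for $|b|\le|a|$. The space $E=\ell_2(P)$ is uniformly smooth and isomorphic to $\ell_2$. Define

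$$A\big((a_n,b_n)_n\big)=\big(0,\ n(b_n-1)_+\big)_n.$$

Near any point only finitely many components are nonzero, so $A$ is locally Lipschitz. Each coordinate function is nondecreasing, so $A$ is accretive. The equation $x+\lambda Ax=h$ can be solved coordinatewise with $|x|\le|h|$, so $A$ is $m$-accretive.

Let $y_n$ have $(3,2)$ in position $n$ and zero elsewhere. Then

$$\|y_n\|=3,\qquad\langle Ay_n,j(y_n)\rangle=0,\qquad\|Ay_n\|=n/2.$$

Thus $A$ is not quasi-bounded. Also, the supremum $M_0$ in the proof of [7, Lemma 7] is infinite for this operator whenever the ball used there contains $B(0,3)$.

**Example 2** (Failure of the two-point condition in $\ell_p$). Let $1<p<\infty$ with $p\ne2$, and put $Ax=(n(x_n-1)_+)_n$ on $\ell_p$. As above, $A$ is locally Lipschitz and $m$-accretive. Let $(e_n)$ be the unit vector basis. For $n\ge2$, choose

$$\begin{aligned}x&=3e_n-se_1,&y&=2e_n-se_1&&\text{if }p>2,\\ x&=3e_n,&y&=2e_n-se_1&&\text{if }p<2,\end{aligned}$$

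where $s>0$. In both cases $Ay=ne_n$. The $n$th coordinate of $j(x)-j(x-y)$ is, respectively,

$$3^{p-1}(3^p+s^p)^{(2-p)/p}-1\qquad\text{or}\qquad3-(1+s^p)^{(2-p)/p}.$$

For a large $s$, independent of $n$, this number is negative. Hence (3) fails, although the norm of $\ell_p$ is quasi-bounding.

**Example 3** (The exceptional norms are dense). Let $\dim E\ge2$, let $f$ norm a unit vector $y$, and put

$$N(x)=\max\{\|x\|,(1+\varepsilon)|f(x)|\}.$$

This norm is linear near $y$. For $0\ne e\in\ker f$, the operator equal to $\{0\}$ on a small ball about the origin and to $\mathbb Re$ at $y$ is accretive for $N$ and is not quasi-bounded. Thus "dense $G_\delta$" cannot be replaced by "dense open" in Theorem 1.

## 6. Conclusions

Among smooth Banach spaces, the two-point boundedness principle used in [6,7] characterizes Hilbert spaces. Classical quasi-boundedness reaches much further. On a separable Banach space it holds for a generic equivalent norm unless the space is asymptotic-$c_0$, in which case it fails for every equivalent norm. Reflexivity is therefore neither necessary nor sufficient for the existence of a quasi-bounding norm.

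Two questions are not settled here. The first is whether separability can be removed from Theorem 1(ii). The second is whether the operator in Theorem 3 can always be chosen $m$-accretive.
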